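# All-or-nothing pooling in Bayesian learning of network structures from soft interventions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A soft intervention alters the way a variable depends on its parents, so it is natural to seek priors under which the mechanisms acting in different experiments are similar without being identical. We show that this aim conflicts with score equivalence. We consider priors that are modular, independent across nodes and not tailored to the intervention targets, with arbitrary dependence across experiments. For zero-mean Gaussian Directed Acyclic Graph (DAG) models on at least three variables, with positive continuous prior densities for single mechanisms, score equivalence holds if and only if the experiments split into independent groups, each sharing one Wishart matrix up to known changes of units. A Dirichlet analogue holds for categorical models under local parameter independence. For fixed numbers of variables and experiments, and under faithfulness, we prove that independent Wishart priors give posterior ratio consistency for soft and general interventions, whatever the relative growth of the sample sizes. With a growing number of small soft experiments, by contrast, every score-equivalent Gaussian prior in this class that treats the experiments exchangeably is inconsistent for some network: it reverses a true edge or adds a false one.

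*Some key words*: Directed acyclic graph; Incidental parameter; Partial pooling; Posterior ratio consistency; Score equivalence; Soft intervention; Wishart distribution.

## 1. INTRODUCTION

Many experiments modify a causal mechanism without removing it. An inhibitor dampens the response of a protein to its regulators, and the extent of the dampening varies with the dose and the batch. Such interventions are called *soft*, as opposed to *hard* interventions, which detach a variable from its parents. The mechanisms involved are related, and each is often observed in only a few units. The usual statistical response is partial pooling, in which each experiment has its own parameters and borrows information from the others.

Structure learning adds a second requirement. Even with interventions, a Directed Acyclic Graph (DAG) is identified only up to an equivalence class; see Hauser & Bühlmann (2012) for hard interventions, and Tian & Pearl (2001) and Yang et al. (2018) for soft ones. Equivalent DAGs should receive the same marginal likelihood, since otherwise the parameter prior orients edges on which the experiments are silent. This property is called *score equivalence*. For a single observational sample, Geiger & Heckerman (1997, 2002) showed that, together with parameter independence, it leads to Dirichlet and Wishart priors.

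Castelletti & Peluso (2024) extended that construction to hard interventions, assuming observational and interventional parameters to be independent a priori. They established score equivalence, and posterior ratio consistency whichever type of measurement dominates. They conjectured that both properties carry over to soft and general interventions under suitable constraints on the hyperparameters. Mascaro & Castelletti (2023) constructed score-equivalent priors for general interventions, again with independent parameters in different experiments; see also Kuipers & Moffa (2022). Hierarchical priors for related datasets were proposed by Azzimonti et al. (2022). As for consistency, Gamella et al. (2022) treat a penalized likelihood under noise interventions with sample sizes of equal order, and Lungu et al. (2026) study posterior concentration in two-variable models. To our knowledge, it has not been determined which forms of dependence across experiments score equivalence permits.

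In this paper we answer that question and use the answer to delimit the conjecture. We work with modular priors that are independent across nodes, are not tailored to the targets, and have positive continuous densities for single mechanisms. Our results are as follows.

(i) We find all such score-equivalent priors for zero-mean Gaussian models on at least three variables, and for categorical models with local independence. Any two experiments are either independent or completely pooled, up to known changes of units in the Gaussian case.

(ii) We prove the consistency part of the conjecture for fixed numbers of variables and experiments, under faithfulness, with no restriction on the relative sample sizes.

(iii) We show that consistency fails for many small soft experiments under every score-equivalent Gaussian prior that is exchangeable across experiments, whatever its hyperparameters.

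## 2. BACKGROUND: MECHANISMS, INTERVENTIONS AND EQUIVALENCE

### 2·1. *Mechanisms*

Let $\mathcal D$ be a DAG on $V=\{1,\dots,q\}$, with parent sets $\mathrm{pa}_{\mathcal D}(j)$. The *mechanism* of node $j$ is the conditional law of $X_j$ given its parents. Unless stated otherwise, models are zero-mean Gaussian, so that a mechanism is a pair $\theta=(\beta,\sigma^2)$ of regression coefficients and residual variance. Coefficients may be zero.

For a positive definite matrix $A$, write $A_{j|P}=A_{jj}-A_{jP}A_{PP}^{-1}A_{Pj}$, and let $A_{-j}$ be $A$ without row and column $j$. A precision matrix $\Omega$, with $\Sigma=\Omega^{-1}$, induces for every $j$ and $P\subseteq V\setminus\{j\}$ the mechanism

$$\theta_{j|P}=(\Sigma_{PP}^{-1}\Sigma_{Pj},\ \Sigma_{j|P}).$$

For each ordering of $V$, the mechanisms of the nodes given their predecessors form a smooth reparameterization of $\Omega$.

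### 2·2. *Soft and general interventions*

There are experiments $k=0,\dots,K$ with targets $I_k\subseteq V$, where $I_0=\emptyset$. Experiment $k$ yields $n_k$ independent observations. In it, node $j$ uses a mechanism $\theta_j^{(k)}$ if $j\in I_k$, and the observational mechanism $\theta_j^{(0)}$ otherwise.

Under soft interventions $\theta_j^{(k)}$ has parent set $\mathrm{pa}_{\mathcal D}(j)$, and under hard interventions it has no parents. Under *general* interventions it may have any parent set that keeps the graph of experiment $k$ acyclic. Interventions are soft unless we say otherwise.

A *configuration* $\mathcal G$ consists of the DAG, the targets and these parent sets. Its model $\mathcal M(\mathcal G)$ is the set of tuples of $K+1$ distributions that it can generate, which in the Gaussian case we identify with covariance matrices. Configurations are *equivalent* if their models coincide. For soft interventions with given targets we simply speak of equivalent DAGs.

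A point of $\mathcal M(\mathcal G)$ is *faithful* if every relation of the following two kinds that holds there holds throughout $\mathcal M(\mathcal G)$: a marginal or partial covariance vanishes in some experiment; some $\theta_{j|P}$ takes the same value in two experiments. These are finitely many algebraic relations, so Lebesgue-almost every parameter value is faithful.

## 3. BAYESIAN DAG MODEL COMPARISON

### 3·1. *Prior parameter elicitation*

The *profile* of node $j$ is $\Theta_j=(\theta_j^{(0)},\dots,\theta_j^{(K)})$. Here $\theta_j^{(k)}$ is the mechanism that experiment $k$ installs if it targets $j$. Components that are not used integrate out. A *rule* assigns a probability law $\Pi_{j,P}$ to the profile of each node $j$ for each parent set $P$.

*Assumption* 1. (Modularity and global independence) For every DAG $\mathcal D$ and family of targets, the profiles are independent, and $\Theta_j$ has law $\Pi_{j,\mathrm{pa}_{\mathcal D}(j)}$.

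*Assumption* 2. (Regular margins) Under each $\Pi_{j,P}$, every single mechanism $\theta_j^{(k)}$ has a positive continuous density.

Dependence within a profile is unrestricted, and a profile need not have a joint density. The assumptions therefore allow random effects, random attenuation of coefficients, and a positive probability that an intervention has no effect.

A rule is *score equivalent for a family of targets* if equivalent DAGs give the data the same marginal law for all sample sizes. It is *score equivalent* if this holds for every family.

### 3·2. *Wishart rules and marginal likelihood*

Let $\mathcal W_q(a,U)$ have density proportional to $|\Omega|^{(a-q-1)/2}\exp\{-\mathrm{tr}(U\Omega)/2\}$, with $a>q-1$ and $U$ positive definite. Partition $\{0,\dots,K\}$ into groups, and let $g(k)$ be the group of $k$. Take independent matrices $W_g\sim\mathcal W_q(a_g,U_g)$ and nonrandom invertible diagonal matrices $\Delta_k$, and set

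$$\Omega_k=\Delta_kW_{g(k)}\Delta_k. \tag{1}$$

The corresponding *Wishart rule* lets $\Pi_{j,P}$ be the joint law of the mechanisms $\theta_{j|P}$ induced by $\Omega_0,\dots,\Omega_K$.

We call the rule *separate* if all groups are singletons, and *pooled* if $\Omega_1=\dots=\Omega_K$. A separate rule also defines a prior for hard and general interventions: all mechanisms are independent, and $\theta_j^{(k)}$ has the law that $\Omega_k$ induces for its parent set.

Suppose that a mechanism with prior induced by $\mathcal W_q(a,U)$ governs $n$ observations with cross-product matrix $S$. By Equation (15) of Castelletti & Peluso (2024), it contributes to the marginal likelihood the factor

$$m(X_j\mid X_P)=\pi^{-n/2}\,\frac{\Gamma\{(\nu+n)/2\}}{\Gamma(\nu/2)}\,\frac{|U_{PP}|^{1/2}\,U_{j|P}^{\nu/2}}{|(U+S)_{PP}|^{1/2}\,(U+S)_{j|P}^{(\nu+n)/2}}, \tag{2}$$

where $\nu=a-q+|P|+1$. If $\hat\ell_{j|P}$ is the maximized conditional loglikelihood, Stirling's formula gives

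$$\log m(X_j\mid X_P)=\hat\ell_{j|P}-\tfrac12(|P|+1)\log n+O(1), \tag{3}$$

uniformly for $S/n$ in a compact set of positive definite matrices. We write $\mathrm{BF}(\mathcal D,\mathcal D')$ for the Bayes factor of $\mathcal D$ against $\mathcal D'$.

## 4. THEORETICAL PROPERTIES

### 4·1. *Score equivalence*

Our main result shows that the rules of Section 3·2 are the only ones available.

**THEOREM 1.** *(All-or-nothing pooling) Let $q\ge3$. For a Gaussian rule satisfying Assumptions 1 and 2, the following are equivalent:*

*(i) the rule is score equivalent;*

*(ii) it is score equivalent for each family $I_1=\dots=I_K=\{u,v\}$, $u\ne v$;*

*(iii) it is a Wishart rule.*

*Proof.* See the Supplementary material. □

The case $K=0$ is the characterization of Geiger & Heckerman (2002). The new content is the description of the dependence across experiments. Either the mechanism of one experiment carries no information about that of another, or it determines it exactly. The choice is nonrandom and is the same at every node, so even a random choice between pooling and not pooling is excluded.

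The theorem also excludes priors under which an intervention surely weakens whichever edge is present. Suppose that $|\beta^{(k)}|<|\beta^{(0)}|$ almost surely under both $\Pi_{v,\{u\}}$ and $\Pi_{u,\{v\}}$. This is impossible if experiments $0$ and $k$ are independent, by Assumption 2. If they are in one group, the two coefficients are multiplied by reciprocal constants, which is again a contradiction.

The condition $q\ge3$ is necessary. For $q=2$, multiply the density of two independent Wishart matrices by a bounded positive continuous function of their two off-diagonal entries, and normalize. In either ordering this factor involves only the profile of the second node, so score equivalence is preserved. This is the free factor found for one sample by Geiger & Heckerman (1998).

A prior may instead be designed for one family of targets. The same proof then applies within any set $C$ of at least three nodes that belong to the same targets, for parent sets inside $C$ and for experiment $0$ together with those targeting $C$. If the targets distinguish every pair of nodes, score equivalence for that family alone imposes no constraint.

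For the other two types of intervention, independence that has so far been assumed turns out to be forced.

**PROPOSITION 1.** *(Hard and general interventions) Let $q\ge3$ and let Assumptions 1 and 2 hold.*

*(a) For hard interventions, where $\theta_j^{(k)}$ is a variance for $k\ge1$, score equivalence implies that the observational mechanisms are induced by a Wishart law and are independent of the interventional ones.*

*(b) For general interventions, let the law of a profile depend on the node and its list of parent sets. If equivalent configurations have equal marginal likelihoods, then the restriction of the rule to soft interventions is a separate Wishart rule.*

*Proof.* See the Supplementary material. □

The dichotomy is not special to Gaussian models. For categorical variables, a mechanism is a table of positive conditional probabilities. *Local independence* means that the parts of a profile that belong to different parent configurations are independent.

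**THEOREM 2.** *(Categorical models) Let $q\ge2$, and let each variable take finitely many values, at least two. A rule satisfying Assumptions 1 and 2 and local independence is score equivalent if and only if it is induced by joint probability tables that are equal within the groups of a partition of $\{0,\dots,K\}$, and independent and Dirichlet distributed across groups.*

*Proof.* See the Supplementary material. □

The proof shows that counts from one experiment enter the predictive distribution of another with a constant weight, as in a power prior (Ibrahim & Chen, 2000). It then shows that the only coherent weights are zero and one.

One might be content with Bayes factors between equivalent DAGs that merely stay bounded. For random-effects priors this brings no extra freedom.

**PROPOSITION 2.** *(Bounded Bayes factors) Let $q\ge3$ and let Assumption 1 hold. Consider experiments $k=1,2,\dots$, each with $I_k=V$ and $b\ge q$ observations, and no observational data. Suppose that under $\Pi_{j,P}$ their mechanisms are independent draws from a random law $H_{j,P}$, which almost surely has a positive continuous density. Then either the $H_{j,P}$ are nonrandom and induced by one Wishart law, or there are two complete, and hence equivalent, DAGs such that $\mathrm{BF}(\mathcal D,\mathcal D')\to\infty$ with positive probability under the prior predictive law of $\mathcal D$.*

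*Proof.* See the Supplementary material. □

### 4·2. *Posterior ratio consistency*

From now on $q$ is fixed, and the graphs under comparison have fixed positive prior probabilities. Let $\hat\Sigma_k$ be the sample second-moment matrix of experiment $k$, and let $n_{\min}=\min_kn_k$.

**THEOREM 3.** *(Fixed number of experiments) Fix $K$ and use a separate Wishart rule, with hard, soft or general interventions. Suppose that $n_{\min}\to\infty$ and*

$$\hat\Sigma_k=\bar\Sigma_k+O_P(n_k^{-1/2})\qquad(k=0,\dots,K),$$

*where the nonrandom tuple $(\bar\Sigma_k)$ lies in $\mathcal M(\mathcal G^*)$ and converges to a faithful point of it. Then, for every $\mathcal G$ not equivalent to $\mathcal G^*$,*

$$\frac{p(\mathcal G\mid X)}{p(\mathcal G^*\mid X)}=O_P(n_{\min}^{-1/2}).$$

*Proof.* See the Supplementary material. □

This is the consistency statement conjectured by Castelletti & Peluso (2024), under faithfulness. One sample size may grow more slowly than the logarithm of another, and the targets may differ between configurations. The errors need not be Gaussian: with fixed linear mechanisms, finite fourth moments suffice.

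We now let $K$ grow. A rule for an infinite sequence of experiments is *exchangeable* if every $\Pi_{j,P}$ is invariant under finite permutations of the indices $k\ge1$. The other properties are required for each finite $K$.

**THEOREM 4.** *(Many small experiments) Let $q\ge3$. An exchangeable score-equivalent Gaussian rule satisfying Assumptions 1 and 2 is either separate or pooled. Fix $b\ge1$, let $n_k=b$ for $k\ge1$, and let $K,n_0\to\infty$. In each of the following cases there is $c>0$ such that $\mathrm{BF}(\mathcal D,\mathcal D^*)\ge e^{cK}$ with probability tending to one, although $\mathcal D$ is not equivalent to the true DAG $\mathcal D^*$.*

*(a) The rule is separate. The only edge of $\mathcal D^*$ is $1\to2$, $\mathcal D$ reverses it, and $I_k=\{2\}$. The observational law is suitably chosen, and the interventional mechanisms are arbitrary points of a suitable ball, all of which weaken the edge. The growth of $n_0$ is unrestricted.*

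*(b) The rule is pooled. The edges of $\mathcal D^*$ are $1\to2\to3$, $\mathcal D$ adds $1\to3$, $I_k=\{2,3\}$ and $n_0=O(K)$. The observational law is suitably chosen, and the mechanisms of odd and even experiments are arbitrary points of two suitable balls.*

*Proof.* See the Supplementary material. □

In both cases the posterior probability of the true class tends to zero, even though the data suffice to reject $\mathcal D$. In the construction for (a), the experiments lower the variance of $X_2$ and leave that of $X_1$ unchanged, which is impossible under a nonzero edge $2\to1$. In (b), the observational sample alone shows that the extra edge is absent.

Case (a) is an incidental parameter problem in the sense of Neyman & Scott (1948). The true DAG pays for a new coefficient in every experiment, while the reversed DAG pays once. Under hard interventions the interventional factors cancel from all Bayes factors, so the problem does not arise. Complete pooling removes this cost, but in (b) it creates a partial correlation that is present in no single experiment. Theorem 1 leaves no intermediate choice.

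Case (b) needs a target with more than one node, as the following result shows.

**PROPOSITION 3.** *(Single-node targets) Use a pooled rule with $\Omega_0$ independent of $\Omega_1$. Consider any number of Gaussian soft experiments of any sizes, each targeting one node of a fixed set $J$, with mechanisms in a compact set. Suppose that $n_0$ and the total sample size for each $j\in J$ diverge. Suppose also that the covariance matrices, averaged over the observations with each target, converge to a faithful point of the model with one experiment per target. Then the posterior probability of the true equivalence class tends to one in probability.*

*Proof.* See the Supplementary material. □

## 5. DISCUSSION

Under our assumptions, independence across nodes, score equivalence and partial pooling cannot hold together. With a few large experiments this does not affect consistency, by Theorem 3. With many small experiments on single nodes, Proposition 3 supports merging all those that share a target. When the experiments are many and small and may have several targets, no exchangeable score-equivalent rule is consistent in general.

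The assumption most easily given up is independence across nodes. Mixing Wishart rules over hyperparameters common to all nodes, in the spirit of the hierarchical priors discussed by Geiger & Heckerman (2002), preserves score equivalence and allows borrowing. The marginal likelihood is then no longer a product of local terms, and we do not know whether such a mixture can be consistent for arbitrary sequences of mechanisms. We have also not treated models with intercepts or a growing number of variables, and Theorem 4 does not cover nonexchangeable rules.

## SUPPLEMENTARY MATERIAL

### S1. *Reduction to a joint law*

The two lemmas of this section hold for both Gaussian and categorical models. An edge $u\to v$ is covered if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. The first lemma is a parametric form of the criterion of Yang et al. (2018).

**LEMMA 1.** *Two DAGs are equivalent if and only if they are joined by reversals of covered edges whose endpoints belong to the same targets.*

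*Proof.* Such a reversal only refactorizes the conditional law of the two endpoints given their common parents. In every experiment both endpoints use mechanisms with the same index, so the model is unchanged.

Conversely, equivalent DAGs $\mathcal D,\mathcal D'$ are Markov equivalent, as experiment $0$ shows. Suppose that $u\in I_k$ and $v\notin I_k$, with $u\to v$ in $\mathcal D$ and $v\to u$ in $\mathcal D'$. Choose mechanisms for $\mathcal D$ under which this edge carries the only dependence and experiment $k$ changes the marginal law of $X_v$. Then $X_v$ is independent of its parents in $\mathcal D'$, so $\mathcal D'$ forces that marginal law to be unchanged, a contradiction.

Hence the DAGs differ only on edges whose endpoints belong to the same targets. By Chickering (1995, Theorem 2), Markov equivalent DAGs are joined by covered reversals involving only the edges on which they differ. □

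**LEMMA 2.** *Under Assumption 1, each of (i) and (ii) in Theorem 1 is equivalent to the following property.*

*(N) There is a joint law $\mu$ for $K+1$ distributions of $(X_1,\dots,X_q)$ such that, in every ordering, the profiles of the nodes given their predecessors are independent, with the laws specified by the rule.*

*Proof.* Clearly (i) implies (ii). Assume (ii). Given an ordering, draw the profiles from the rule, and form the $k$th distribution by using the $k$th mechanism at every node. We must show that the law of the resulting tuple does not depend on the ordering. It suffices to exchange two adjacent nodes $u,v$, with set of common predecessors $P$.

The two complete DAGs are equivalent when all targets equal $\{u,v\}$. By the law of large numbers, the marginal laws of the data for all sample sizes determine the prior law of the $K+1$ sampling distributions. Both orderings therefore give the same joint law to the $K+1$ conditional distributions of $(X_u,X_v)$ given $X_P$. The remaining profiles are independent of these and have unchanged laws. This proves (N).

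Assume (N). Then $\Pi_{u,P}\otimes\Pi_{v,P\cup\{u\}}$ and $\Pi_{v,P}\otimes\Pi_{u,P\cup\{v\}}$ induce the same law on those conditional distributions. Every reversal in Lemma 1 thus preserves the marginal likelihood, which gives (i). □

### S2. *A functional equation*

The next lemma is the functional equation of Geiger & Heckerman (2002). We include a proof because we need it for functions defined only almost everywhere.

**LEMMA 3.** *Let $q\ge3$ and let $F$ be locally integrable on the positive definite cone. Suppose that, for each $j$, $F(\Omega)$ is almost everywhere a function of row $j$ of $\Omega$ plus a function of $\Sigma_{-j}$. Then, for some $\alpha$, the function $F-\alpha\log|\Omega|$ is almost everywhere affine in $\Omega$.*

*Proof.* Derivatives are taken in the sense of distributions, and $\partial_{uv}$ denotes differentiation in $\Omega_{uv}$. Row $j$ of $\Omega$ and

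$$(\Sigma_{-j})^{-1}=\Omega_{-j}-\Omega_{-j,j}\Omega_{j,-j}/\Omega_{jj}$$

are product coordinates on the cone, with unit Jacobian. For $u,v\ne j$, the operator $\partial_{uv}$ acts only on the second coordinate, so $\partial_{uv}F$ depends only on $\Sigma_{-j}$. Applying this to every $j\notin\{u,v\}$ gives

$$\partial_{uu}F=h_u(\Sigma_{uu}),\qquad \partial_{uv}F=h_{uv}(\Sigma_{uu},\Sigma_{uv},\Sigma_{vv}).$$

Since $\partial_{ww}\Sigma_{uv}=-\Sigma_{uw}\Sigma_{vw}$, equality of mixed derivatives yields

$$\Sigma_{uv}^2\,h_u'(\Sigma_{uu})=\Sigma_{uv}^2\,h_v'(\Sigma_{vv}).$$

So all the $h_u'$ equal one constant $\alpha$. Both $\log|\Omega|$ and linear functions satisfy the hypothesis. After subtracting $\alpha\log|\Omega|$ and a linear function of the diagonal, we may therefore assume that $\partial_{ww}F=0$ for all $w$.

For $w\notin\{u,v\}$ we now have

$$0=-\partial_{ww}h_{uv}=\Sigma_{uw}^2\frac{\partial h_{uv}}{\partial\Sigma_{uu}}+\Sigma_{uw}\Sigma_{vw}\frac{\partial h_{uv}}{\partial\Sigma_{uv}}+\Sigma_{vw}^2\frac{\partial h_{uv}}{\partial\Sigma_{vv}}.$$

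The three derivatives do not depend on $(\Sigma_{uw},\Sigma_{vw})$, so they vanish. Thus $F$ has constant gradient. □

In particular, a random precision matrix is Wishart if its log density is locally integrable and its mechanisms are independent in every ordering.

### S3. *Proof of Theorem 1*

The mechanisms of a Wishart matrix are independent in every ordering (Geiger & Heckerman, 2002). Each mechanism of $\Delta W\Delta$ is a function of the corresponding mechanism of $W$. Wishart rules therefore satisfy (N).

Conversely, let $(\Omega_0,\dots,\Omega_K)$ have a law $\mu$ satisfying (N). By Assumption 2 and Lemma 3, each $\Omega_k$ is Wishart. Call $k$ and $l$ *tied* if $\Omega_k=\Delta\Omega_l\Delta$ almost surely for a nonrandom invertible diagonal $\Delta$. This is an equivalence relation. We must show that its classes are mutually independent.

*Step 1: tilted margins are Wishart.* For positive semidefinite matrices $S_l$, tilt $\mu$ by $\exp\{-\sum_l\mathrm{tr}(S_l\Omega_l)/2\}$. In any ordering, with coefficient vectors padded by zeros,

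$$\mathrm{tr}(S\Omega)=\sum_j(e_j-\beta_j)^\top S(e_j-\beta_j)/\sigma_j^2. \tag{4}$$

The profiles therefore remain independent under the tilted law.

Suppose that $S_k=0$, and let $w$ be the tilting factor. The density of $\Omega_k$ is multiplied by a constant times $h=E(w\mid\Omega_k)$. Jensen's inequality gives $0\le-\log h\le E(-\log w\mid\Omega_k)$. The right side is integrable, because Wishart matrices have finite means. So Lemma 3 applies, and $\Omega_k$ is still Wishart.

*Step 2: an identity for each pair.* Fix two indices, and write $\Omega,\tilde\Omega$ for their matrices. Fix positive definite tilts of all the others, and let the positive definite tilts $S,T$ of $\Omega,\tilde\Omega$ vary. By Step 1, $\Omega$ has law $\mathcal W_q\{a(T),S+U(T)\}$.

Under $\mathcal W_q(a,U)$, the variable $1/\Sigma_{ii}$ is gamma with shape $(a-q+1)/2$ and rate $U_{ii}/2$. Putting node $i$ first in (4) shows that its tilted law depends on $T$ only through $T_{ii}$. Since this holds for every $i$, the function $a(T)$ is a constant $a$, and $U(T)_{ii}=u_i(T_{ii})$. In the same way, $\tilde\Omega$ has law $\mathcal W_q\{\tilde a,T+\tilde U(S)\}$, with $\tilde U(S)_{ii}=v_i(S_{ii})$.

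Put $G=S+U(T)$ and $\tilde G=T+\tilde U(S)$. The tilted means are

$$E_{S,T}(\Omega)=aG^{-1},\qquad E_{S,T}(\tilde\Omega)=\tilde a\tilde G^{-1}. \tag{5}$$

Up to a common factor these are the two gradients of a log Laplace transform. Hence $G$ and $\tilde G$ are real analytic. Equality of mixed derivatives gives, for all symmetric $Y$ and $Z$,

$$a\,\mathrm{tr}\{YG^{-1}\,dU[Z]\,G^{-1}\}=\tilde a\,\mathrm{tr}\{Z\tilde G^{-1}\,d\tilde U[Y]\,\tilde G^{-1}\}, \tag{6}$$

where $dU[Z]$ is the derivative of $U$ in direction $Z$. Taking $Y=Ge_ie_i^\top G$ and $Z=\tilde Ge_je_j^\top\tilde G$, we obtain

$$a\,u_i'(T_{ii})\,\tilde G_{ij}^2=\tilde a\,v_j'(S_{jj})\,G_{ij}^2\qquad(i,j\in V). \tag{7}$$

*Step 3: if some $u_i'$ is not identically zero, the pair is tied.* Let $u_i'(t)\ne0$. For any $j$ and $S$, we can choose $T$ with $T_{ii}=t$ and $\tilde G_{ij}\ne0$. By (7), no $v_j'$ vanishes anywhere. By symmetry, no $u_j'$ does.

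All entries of $G$ and $\tilde G$ are nonzero on a dense open set. Comparing (7) for $(i,j)$ and $(j,i)$ therefore gives

$$u_i'(T_{ii})\,v_i'(S_{ii})=u_j'(T_{jj})\,v_j'(S_{jj}).$$

For $i\ne j$ the four arguments vary freely, so all the $u_i'$ and $v_i'$ are constants.

By (7), $\tilde G_{ij}^2=c_{ij}^2G_{ij}^2$, where $c_{ij}^2=\tilde av_j'/(au_i')>0$. By analyticity on a connected domain, the signs can be fixed so that $\tilde G=C\circ G$ everywhere, where $C=(c_{ij})$ and $\circ$ is the entrywise product. The matrix $C$ is symmetric with positive diagonal. Since $c_{ij}^2c_{ji}^2=c_{ii}^2c_{jj}^2$, we have $c_{ij}^2=c_{ii}c_{jj}$.

Differentiating $T+\tilde U(S)=C\circ\{S+U(T)\}$ gives $d\tilde U[Y]=C\circ Y$ and $dU[\tilde G]=G$. Taking $Z=\tilde G$ in (6) and using (5), we find

$$E_{S,T}(\Omega-C\circ\tilde\Omega)=0\quad\text{for all }S,T.$$

By uniqueness of Laplace transforms, $\Omega=C\circ\tilde\Omega$ almost surely. This also holds under $\mu$, because tilting preserves null sets.

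Since $\tilde\Omega$ has full support, we may let it approach the matrix of ones, which shows that $C$ is positive semidefinite. Its $2\times2$ principal minors vanish, so $C=\delta\delta^\top$ for a vector $\delta$ with nonzero entries. The pair is tied, with $\Delta=\mathrm{diag}(\delta)$.

*Step 4: if all $u_i'$ vanish identically, $U$ is constant.* Let $T_2-T_1$ be positive semidefinite. With expectations taken under the fixed tilts of the other matrices, the ratio

$$\frac{E[\exp\{-\mathrm{tr}(T_2\tilde\Omega)/2\}\mid\Omega]}{E[\exp\{-\mathrm{tr}(T_1\tilde\Omega)/2\}\mid\Omega]}$$

is at most one. By Step 2 it is proportional to $\exp(-\mathrm{tr}[\{U(T_2)-U(T_1)\}\Omega]/2)$. Boundedness on the cone forces $U(T_2)-U(T_1)$ to be positive semidefinite. Its diagonal is zero, so the matrix is zero. Any two values of $T$ have a common upper bound, and hence $U$ is constant.

*Step 5: conclusion.* If $k$ and $l$ are not tied, Step 4 applies whatever the other tilts are. By (5), all mixed derivatives in $S_k$ and $S_l$ of the joint log Laplace transform vanish. That function is therefore a sum of functions of the separate classes, so the classes are mutually independent. This is (1). □

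### S4. *Proof of Proposition 1*

(a) The argument of Lemma 2 gives one joint law for $\Omega_0$ and the interventional variances, with independent profiles in every ordering. By Lemma 3, $\Omega_0$ is Wishart.

Let $w$ be a bounded function of the interventional variances of node $j$. Putting $j$ first shows that $E(w\mid\Omega_0)$ is a function of $\Sigma_{jj}$. Putting $j$ last shows that it is a function of the mechanism $(\beta,\sigma^2)$ of $j$ given all other nodes. Given that mechanism, $\Sigma_{jj}=\sigma^2+\beta^\top\Sigma_{-j}\beta$ almost surely has a positive density on $(\sigma^2,\infty)$. As $\sigma^2$ can be arbitrarily small, $E(w\mid\Omega_0)$ is constant. Independence of the profiles completes the proof.

(b) By Theorem 1 the restriction is a Wishart rule. Suppose that $k\ne l$ are tied, with $l\ge1$, and let all targets be $\{u,v\}$. The configuration whose only edge is $u\to v$ in every experiment is equivalent to the one that reverses this edge in experiment $l$ alone. Both therefore give the same law to the bivariate precision matrices.

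The off-diagonal entries of these matrices in experiments $k$ and $l$ are proportional and nonconstant. In the second configuration, however, one is a function of the profile of $v$ and the other of the profile of $u$. This contradicts independence. □

### S5. *Proof of Theorem 2*

Dirichlet tables satisfy global and local independence in every ordering (Geiger & Heckerman, 1997), so sufficiency follows from Lemma 2. For necessity we extend Johnson's sufficientness argument (Zabell, 1982) to several samples.

Let $\pi_0,\dots,\pi_K$ be the random tables in (N). For counts $n=(n_{l,x})$, write $n_x=(n_{0,x},\dots,n_{K,x})$. Let $E_n$ denote expectation after tilting by $\prod_{l,x}\pi_l(x)^{n_{l,x}}$, which preserves global and local independence, and put $p_k(x\mid n)=E_n\pi_k(x)$.

A *line* is a set of cells obtained by fixing all coordinates but one, and a *slice* is obtained by fixing one coordinate. Putting the free coordinate last shows that ratios of $p_k$ along a line depend only on the counts on that line.

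The cells other than a given $y$ are connected through lines avoiding $y$. Indeed, they are covered by the slices avoiding $y$, each slice is connected by its own lines, and slices in different directions intersect. So changing $n_y$ leaves all ratios among the other cells unchanged. Thus $p_k(x\mid n)/p_k(x'\mid n)$ depends only on $(n_x,n_{x'})$. Passing through a third cell shows that

$$p_k(x\mid n)=f_{k,x}(n_x)/F_k,\qquad F_k=\sum_xf_{k,x}(n_x),$$

for positive functions $f_{k,x}$.

Putting a variable first shows that its predictive distribution depends only on its marginal counts. Moving a count of experiment $l$ between two cells $x,x'$ of one slice therefore preserves the sum of the $f_{k,\cdot}$ over that slice. That is, for all count vectors $z,z'$,

$$f_{k,x}(z+e_l)-f_{k,x}(z)=f_{k,x'}(z'+e_l)-f_{k,x'}(z').$$

Any two cells are linked through slices, so

$$f_{k,x}(n_x)=\alpha_{k,x}+\sum_lw_{kl}\,n_{l,x},\qquad \alpha_{k,x}>0,\quad w_{kl}\ge0.$$

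If $w_{kk}$ were zero, every $\pi_k(x)$ would have zero variance, contrary to Assumption 2. With counts from experiment $k$ alone we thus have a Pólya urn, and $\pi_k$ is Dirichlet.

For $k\ne l$,

$$E_n\{\pi_k(x)\pi_l(y)\}=\frac{f_{l,y}}{F_l}\cdot\frac{f_{k,x}+w_{kl}\mathbb 1(x=y)}{F_k+w_{kl}}.$$

This must be symmetric under exchanging $(k,x)$ and $(l,y)$. The case $x\ne y$ shows that the two denominators agree. The case $x=y$ then gives $w_{kl}f_{l,x}=w_{lk}f_{k,x}$.

So either $w_{kl}=w_{lk}=0$, or $p_k(\cdot\mid n)=p_l(\cdot\mid n)$ for all $n$. In the second case $\pi_k-\pi_l$ is orthogonal to every monomial, whence $\pi_k=\pi_l$ almost surely. Group together the tables that are almost surely equal. The weights between groups are zero, so all joint moments factorize over the groups, which are therefore independent. □

### S6. *Proof of Proposition 2*

Each complete DAG gives a law to the infinite data sequence, and for finite $K$ these laws have positive densities. If one is not absolutely continuous with respect to another, the martingale convergence theorem for likelihood ratios gives the second alternative. Assume therefore that all are mutually absolutely continuous.

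Under each DAG, the precision matrices of the experiments are independent draws from a random law $H$. The data determine $H$ almost surely: they determine the law of one experiment, whose density, for $b\ge q$, gives the Laplace transform of $|\Omega|^{b/2}H(d\Omega)$ on the positive definite cone.

By mutual absolute continuity, $H$ almost surely makes the mechanisms independent in every ordering. Lemma 3 gives $H=\mathcal W_q(a,U)$, with $(a,U)$ possibly random.

Take a DAG in which $j$ is last. The laws of the other nodes determine $(a,U_{-j})$, because $(\Sigma_{-j})^{-1}\sim\mathcal W_{q-1}(a-1,U_{-j})$. So does the law of node $j$, under which $\sigma^{-2}$ is gamma with shape $a/2$ and $\mathrm{cov}(\beta\mid\sigma^2)=\sigma^2(U_{-j})^{-1}$. These random laws are independent, so $(a,U_{-j})$ is constant. By mutual absolute continuity it equals the same constant under every complete DAG. Since $j$ is arbitrary and $q\ge3$, the whole of $(a,U)$ is constant. □

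### S7. *Proof of Theorem 3*

We adapt the dimension argument of Haughton (1988) to several scales. There are finitely many ways to rank the sample sizes, so we may fix one and write $N_1\ge\dots\ge N_{K+1}=n_{\min}$, with $N_{K+2}=1$.

Let $\mathcal M_r(\mathcal G)$ be the projection of the model on the $r$ largest experiments, and let $d_r(\mathcal G)$ be the number of scalar parameters that they use. These parameters are recovered smoothly by regression, so $\mathcal M_r(\mathcal G)$ is a connected embedded manifold of dimension $d_r(\mathcal G)$. It is defined by the Markov property in each experiment and by the equality of shared mechanisms. Hence it is closed in the product of cones. Moreover, by faithfulness, if it contains the projection of the true limit then it contains $\mathcal M_r(\mathcal G^*)$.

The number of observations governed by a mechanism is within a factor $K+1$ of the size of the largest experiment that uses it. Summing (3) gives

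$$\log\mathrm{BF}(\mathcal G,\mathcal G^*)=\hat\ell(\mathcal G)-\hat\ell(\mathcal G^*)-\frac12\sum_{r=1}^{K+1}\{d_r(\mathcal G)-d_r(\mathcal G^*)\}\log\frac{N_r}{N_{r+1}}+O_P(1), \tag{8}$$

where $\hat\ell$ is the maximized loglikelihood.

The loglikelihood at $(\Sigma_k)$ equals $\ell_{\rm sat}-\sum_kn_k\mathrm{KL}(\hat\Sigma_k,\Sigma_k)$. Here $\ell_{\rm sat}$ is the unrestricted maximum, and KL is the Kullback–Leibler divergence between centred Gaussian laws. Thus $\hat\ell(\mathcal G)\le\ell_{\rm sat}$. Evaluating at $(\bar\Sigma_k)$ gives $\hat\ell(\mathcal G^*)\ge\ell_{\rm sat}-O_P(1)$.

Suppose first that the true limit is outside $\mathcal M(\mathcal G)$, and let $s$ be the least $r$ for which its projection is outside $\mathcal M_r(\mathcal G)$. By closedness, there is $c>0$ with $\hat\ell(\mathcal G)\le\ell_{\rm sat}-cN_s$ with probability tending to one. For $r<s$ we have $d_r(\mathcal G)\ge d_r(\mathcal G^*)$. The terms with $r\ge s$ in (8) total $O(\log N_s)$. Hence, with probability tending to one,

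$$\log\mathrm{BF}(\mathcal G,\mathcal G^*)\le-cN_s+O(\log N_s)+O_P(1),$$

which implies the claim.

Otherwise $\mathcal M(\mathcal G^*)\subseteq\mathcal M(\mathcal G)$, and $d_r(\mathcal G)\ge d_r(\mathcal G^*)$ for all $r$. Equality at $r=K+1$ would make the smaller model open and closed in the larger, so the two would coincide. The last difference is therefore at least one, and (8) is at most $-\frac12\log n_{\min}+O_P(1)$. □

### S8. *Proof of Theorem 4*

Apply Theorem 1. If experiments $1$ and $2$ are not tied, exchangeability shows that no two experiments with $k\ge1$ are tied. Nor is experiment $0$ tied to one of them, since it would then be tied to all. The rule is separate, with identically distributed $\Omega_k$ for $k\ge1$.

If instead $\Omega_2=\Delta\Omega_1\Delta$, exchangeability gives $\Omega_3=\Delta\Omega_1\Delta=\Omega_2$. So all the $\Omega_k$ with $k\ge1$ coincide, and the rule is pooled.

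In both cases $\mathcal D$ and $\mathcal D^*$ are not equivalent, by Lemma 1, and isolated nodes cancel from the Bayes factor.

(a) Let the observational density $f$ of $(X_1,X_2)$ have unit variances and correlation $r\in(0,1)$. Let $m_0$ and $m_1$ denote (2) under the observational and interventional priors. Superscripts indicate experiments, and columns without a superscript contain all $n=n_0+bK$ rows. By score equivalence for the observational data,

$$\mathrm{BF}(\mathcal D,\mathcal D^*)=\frac{m_0(X_1\mid X_2)}{m_0(X_1^0\mid X_2^0)}\cdot\frac{m_0(X_1^0)}{m_0(X_1)}\cdot\prod_{k=1}^K\frac{m_1(X_2^k)}{m_1(X_2^k\mid X_1^k)}.$$

Apply (3) to the four factors $m_0$. For $m_0(X_1\mid X_2)$, bound the maximized loglikelihood below by its value at $f$. The other three models are correctly specified, so their maxima exceed the value at $f$ by $O_P(1)$. Since $\log(n/n_0)=O(\log K)$,

$$\log\mathrm{BF}(\mathcal D,\mathcal D^*)\ge\sum_{k=1}^KZ_k-O_P(\log K),\qquad Z_k=\log\frac{f(X_1^k\mid X_2^k)\,m_1(X_2^k)}{f(X_1^k)\,m_1(X_2^k\mid X_1^k)}.$$

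The $Z_k$ are independent. By (2), $|Z_k|$ is bounded by a constant times $1+\|X^k\|^2$. Its mean is thus continuous in the mechanism of experiment $k$, and its variance is locally bounded.

At the observational mechanism $(r,1-r^2)$, the mean is

$$-\tfrac b2\log(1-r^2)+E\log m_1(X_2^k)-E\log m_1(X_2^k\mid X_1^k).$$

The second term is finite and does not depend on $r$. By (2), $m_1(X_2^k\mid X_1^k)$ is bounded above by a constant that depends only on $b$ and the prior. The mean is therefore positive for $r$ close to one.

Fix such an $r$. By continuity, the mean is bounded away from zero on a small closed ball centred at $(tr,1-r^2)$, for some $t<1$ close to one. Shrink the ball so that all its points have coefficient in $(0,r)$ and give $\mathrm{var}(X_2)<1$. Chebyshev's inequality proves (a).

(b) Let $R(r)$ be the $3\times3$ correlation matrix with $R_{12}=R_{23}=r$ and $R_{13}=r^2$, which is Markov with respect to the chain. Give odd experiments covariance $R(1/2)$ and even experiments covariance $R(1/4)$.

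If $\Omega_0$ is independent of $\Omega_1$, take observational covariance $R(3/4)$. If $\Omega_0=\Delta\Omega_1\Delta$, restrict $\Delta$ to the first three nodes and take $\Delta_{11}^2\Delta^{-1}R(3/4)\Delta^{-1}$. In either case $X_1$ has variance one in all experiments, as the targets require.

Only node $3$ contributes to the Bayes factor. In the tied case, its factor is (2) applied to all experimental rows together with the observational rows multiplied by $\Delta$, up to a Jacobian that cancels. In the independent case it is (2) applied to the experimental rows, times an observational factor. By (3), that factor contributes at least $-O_P(\log n_0)$ to the log Bayes factor.

In both cases the expected second-moment matrix of the merged rows is a weighted mean of matrices $R(r)$, times a scalar bounded away from zero and infinity. For this weighted mean, the partial covariance of nodes $1$ and $3$ given $2$ is

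$$\overline{r^2}-(\bar r)^2.$$

Because $n_0=O(K)$, the weights of $r=1/2$ and $r=1/4$ are bounded away from zero, and so is this quantity. The partial covariance stays bounded away from zero when the experimental mechanisms vary in small balls around the stated values.

With probability tending to one, the sample partial correlation $\hat\rho$ is then bounded away from zero, and (3) gives

$$\log\mathrm{BF}(\mathcal D,\mathcal D^*)\ge-\tfrac12bK\log(1-\hat\rho^2)-O_P(\log K).$$

This proves (b). □

### S9. *Proof of Proposition 3*

Merge all experiments with the same target $j$. The marginal likelihood is then that of a separate rule with $|J|+1$ experiments.

Order the true DAG so that the predecessors of $j$ are its nondescendants. Their joint law is the same in all the merged experiments. For the averaged covariance matrix, the regression of $X_j$ on them therefore has the averaged coefficients, which vanish outside the parents of $j$. Every other node has, in each experiment and hence on average, a residual that is uncorrelated with its predecessors and has the observational variance.

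Thus the averaged matrices lie in the true model. By Chebyshev's inequality, the sample matrices differ from them at the rate required in Theorem 3, which gives the result. □
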